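# η-Strongly Monotone Operators on Metric Spaces and a Metric Characterization of Uniform Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the metric spaces that carry a Lipschitz, η-strongly monotone operator into the dual of some Banach space, where η is additive and Lipschitz. The least condition number of such an operator equals the best constant in an inequality for transpositions of finitely many points, and its finiteness can be tested one scale at a time. For $1<p\le2$, a Banach space with the metric $\|u-v\|^{p/2}$ carries such an operator if and only if it has an equivalent $p$-uniformly smooth norm. This gives a purely metric characterization of $p$-uniform smoothness, also expressible as an inequality for decision trees on the discrete cube. If the domain is a convex set with its norm metric and η takes values in a reflexive space, the norm is equivalent to a Hilbert norm on the directions of the domain.

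## 1. Introduction

Variational-like inequalities arise from the variational inequalities of Hartman and Stampacchia [1] when the difference $u-v$ is replaced by a mapping $\eta(u,v)$. Ansari and Yao [2] studied iterative schemes for them, and Chang et al. [3] treated fuzzy mappings in Hilbert spaces. Kumam and Petrot [4] passed to reflexive Banach spaces and included skew-symmetric bifunctions in the sense of Antipin [5]. In [4] the mapping η is additive and Lipschitz, and the operator is Lipschitz and η-strongly monotone.

How far beyond Hilbert space do these hypotheses reach? For $\eta(u,v)=u-v$, a bounded coercive linear operator already forces Hilbert structure (see [6]). For general η, the hypotheses refer to the domain only through its distances. They therefore define a property of metric spaces.

The description of properties of Banach spaces by distances alone is the aim of the Ribe program [7]. It has been carried out for superreflexivity [8], cotype [9], uniform convexity of power type [10, 11], and type [12]. Spaces that are $p$-uniformly smooth have Markov type $p$ [13]. To the best of our knowledge, however, no explicit metric characterization of uniform smoothness of power type has been available. We show that the hypotheses of [4] provide one.

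In this paper, $\kappa(K)$ denotes the least condition number of a Lipschitz η-strongly monotone operator on a metric space $K$, with η additive and Lipschitz and with the target Banach space arbitrary. We first identify $\kappa(K)$ with the best constant in an exchange inequality (Theorem 3.1). We then show that its finiteness is a condition on single scales (Theorem 3.3). It is finite for CAT(0) spaces, doubling spaces, planar graphs, and the Wasserstein spaces $\mathcal P_2(\mathbb R^n)$ (Theorem 3.4). For Banach spaces and $1<p\le2$, we obtain the characterization of $p$-uniform smoothness (Theorem 4.2). Finally, we determine which convex sets can satisfy the monotonicity and Lipschitz hypotheses of [4] (Theorem 4.4).

## 2. Preliminaries

Throughout, Banach spaces are real and $(K,d)$ is a metric space with at least two points and a base point $o$. For $1<p\le2$, we write $K_p$ for $K$ with the metric $d^{p/2}$. For $\varphi:K\times K\to\mathbb R$, put

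$$\square\varphi(a,b;u,v)=\varphi(a,u)-\varphi(a,v)-\varphi(b,u)+\varphi(b,v).$$

Thus $\varphi$ is skew-symmetric in the sense of [5] exactly when $\square\varphi(u,v;u,v)\ge0$ for all $u,v$.

**Definition 2.1.** A *monotone pair* on $K$, with *host* Banach space $E$, consists of mappings $G:K\to E^*$ and $\eta:K\times K\to E$ such that, for some $\alpha,\beta,\delta>0$ and all $u,v,z\in K$:

(a) $\eta(u,v)=\eta(u,z)+\eta(z,v)$;

(b) $\|Gu-Gv\|\le\alpha d(u,v)$ and $\|\eta(u,v)\|\le\delta d(u,v)$;

(c) $\langle Gu-Gv,\eta(u,v)\rangle\ge\beta d(u,v)^2$.

Its *condition number* is $\alpha\delta/\beta$. Let $\kappa(K)\in[1,\infty]$ be the infimum of the condition numbers over all hosts and all pairs.

By (a), $\eta(u,v)=g(u)-g(v)$, where $g=\eta(\cdot,o)$. Finiteness of $\kappa$ is a bi-Lipschitz invariant, and rescaling the metric does not change $\kappa$. If $K$ lies in a Banach space $X$, replacing $E$ by $X\oplus_1E$ puts $K$ inside the host.

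*Remark 2.2.* In [4, Theorem 3.1] the operator is $N(x,y)$, where $x$ and $y$ range over cut sets of two fuzzy mappings at $u$. It is assumed η-cocoercive in the first argument, with constant $\tau$. In the second argument it is $\alpha$-Lipschitz and η-strongly monotone with constant $\beta$.

Taking $u=v$ in these conditions shows that $Gu=N(x,y)$ does not depend on the choice of $x$ and $y$. Cocoercivity gives the Lipschitz constant $\delta/\tau$ in the first argument. Hence $(G,\eta)$ is a monotone pair with condition number at most $(\alpha+\delta/\tau)\delta/\beta$. Conversely, every pair arises from $N(x,y)=y$ and the characteristic functions of the sets $\{Gu\}$.

**Definition 2.3.** A bifunction $\varphi$ is *$C$-regular* if, for all $a,b,u,v\in K$,

$$\square\varphi(u,v;u,v)\ge d(u,v)^2,\qquad |\square\varphi(a,b;u,v)|\le C\,d(a,b)\,d(u,v).\tag{2.1}$$

These conditions are preserved by $\varphi\mapsto\frac12(\varphi(u,v)+\varphi(v,u))$. We therefore always take regular bifunctions to be symmetric.

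**Definition 2.4.** The space $K$ satisfies the *exchange inequality* with constant $C$ if the following holds. Let $x_1,\dots,x_m\in K$, with repetitions allowed. Let $\pi_0=\mathrm{id}$ and $\pi_t=\pi_{t-1}\circ(i_t\,j_t)$, $1\le t\le n$, be permutations obtained by successive transpositions. Then

$$\sum_{i=1}^m d(x_i,x_{\pi_n(i)})^2\le 2C\sum_{t=1}^n d(x_{i_t},x_{j_t})\,d(x_{\pi_t(i_t)},x_{\pi_t(j_t)}).\tag{2.2}$$

One may think of $m$ couples, the two members of each starting at the same point. When two couples exchange partners, the cost is the distance between their first members times the distance between their second members.

**Definition 2.5.** A *bump system* with constants $C,\lambda\ge1$ is a family $\Theta_r:K\times K\to[0,r^2]$, $r\in2^{\mathbb Z}$, such that:

(a) $\Theta_r(u,v)=0$ if $d(u,v)\le r/\lambda$, and $\Theta_r(u,v)=r^2$ if $d(u,v)\ge r$;

(b) $\Theta_r$ is $Cr$-Lipschitz in each variable;

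(c) $|\square\Theta_r(a,b;u,v)|\le C\,d(a,b)\,d(u,v)$ whenever $d(a,b),d(u,v)\le r$.

A Banach space $X$ is *$p$-smoothable* if it has an equivalent norm whose modulus of smoothness is $O(t^p)$. A *dyadic martingale* is a sum $M=\sum_{t=1}^n\varepsilon_tv_t$, where the $\varepsilon_t$ are independent uniform signs and $v_t\in X$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. Let $T_p(X)$ be the least $T$ such that, for all dyadic martingales,

$$\mathbb E\|M\|^p\le T^p\sum_t\mathbb E\|v_t\|^p.$$

The following known results will be used.

**Lemma 2.6** (Pisier [14]). *For $1<p\le2$, a Banach space $X$ is $p$-smoothable if and only if $T_p(X)<\infty$. Such a space is superreflexive.*

**Lemma 2.7** (Mazur and Orlicz [15]). *Let $P$ be a sublinear functional on a real vector space, and let $(z_j,s_j)$ be a family of vectors and real numbers. Suppose that $\sum w_js_j\le P(\sum w_jz_j)$ for all finitely supported $w_j\ge0$. Then there is a linear functional $\ell\le P$ with $\ell(z_j)\ge s_j$ for every $j$.*

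**Lemma 2.8** (see [16]). *A Lipschitz mapping from an open subset of $\mathbb R^n$ into a Banach space with the Radon–Nikodým property is differentiable almost everywhere. Reflexive spaces have this property.*

**Lemma 2.9** (Kwapień [17]). *A Banach space of type $2$ and cotype $2$ is isomorphic to a Hilbert space.*

For a function $\Psi$ on a vector space, write

$$\Delta_h\Psi(z)=\Psi(z+h)-\Psi(z),\qquad \Delta_h^*\Psi(z)=\Psi(z+h)+\Psi(z-h)-2\Psi(z).$$

With $\bar z=z+(h+k)/2$, we have

$$\Delta_h\Delta_k\Psi(z)=\Delta^*_{(h+k)/2}\Psi(\bar z)-\Delta^*_{(h-k)/2}\Psi(\bar z).\tag{2.3}$$

## 3. The Existence Theorems

**Theorem 3.1.** *For a metric space $K$ and $C\ge1$, the following are equivalent:*

(i) *$K$ carries a monotone pair with condition number at most $C$;*

(ii) *$K$ carries a $C$-regular bifunction;*

(iii) *$K$ satisfies the exchange inequality with constant $C$.*

*In particular, $\kappa(K)$ is the best constant in* (2.2). *It is attained when finite, and it is the supremum of $\kappa$ over the finite subsets of $K$.*

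*Proof.* (i)⇒(ii). Put $\varphi(a,u)=\beta^{-1}\langle Ga,\eta(u,o)\rangle$. Then

$$\square\varphi(a,b;u,v)=\beta^{-1}\langle Ga-Gb,\eta(u,v)\rangle,$$

which gives (2.1).

(ii)⇒(i). Let $\mathrm{Lip}_0(K)$ be the space of Lipschitz functions vanishing at $o$, normed by the Lipschitz constant. Let $E$ be the closed span of the evaluations $e_u$ in its dual. Put $\eta(u,v)=e_u-e_v$, and let $Ga\in E^*$ be given by the function $u\mapsto\square\varphi(a,o;u,o)$. Then

$$\langle Ga-Gb,\eta(u,v)\rangle=\square\varphi(a,b;u,v).$$

By (2.1), Definition 2.1 holds with $\alpha=C$ and $\beta=\delta=1$.

(ii)⇒(iii). Put $\Phi(\pi)=\sum_i\varphi(x_i,x_{\pi(i)})$. Since $\varphi$ is symmetric and $\pi$ is a permutation,

$$\Phi(\mathrm{id})-\Phi(\pi)=\frac12\sum_i\square\varphi(x_i,x_{\pi(i)};x_i,x_{\pi(i)})\ge\frac12\sum_i d(x_i,x_{\pi(i)})^2.$$

On the other hand,

$$\Phi(\pi_{t-1})-\Phi(\pi_t)=\square\varphi(x_{i_t},x_{j_t};x_{\pi_t(j_t)},x_{\pi_t(i_t)}).$$

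Summing over $t$ and using (2.1) gives (2.2).

(iii)⇒(ii). Define finitely supported functions on $K\times K$ by

$$R(a,b;u,v)=(\mathbf 1_a-\mathbf 1_b)\otimes(\mathbf 1_u-\mathbf 1_v),\qquad D(u,v)=R(u,v;u,v).$$

Give $R=R(a,b;u,v)$ the cost $|R|=d(a,b)d(u,v)$. The negative of such a function is another one of the same cost. On their linear span, define the sublinear functional

$$P(z)=C\inf\Big\{\sum_l c_l|R_l|:\ z=\sum_lc_lR_l,\ c_l\ge0\Big\}.$$

We claim that, whenever $z=\sum_kw_kD(u_k,v_k)=\sum_lc_lR_l$ with $w_k,c_l\ge0$,

$$\sum_kw_kd(u_k,v_k)^2\le C\sum_lc_l|R_l|.\tag{3.1}$$

Discard the zero terms, and let $S$ be the finite set of points involved. The off-diagonal entries of $z$ are nonpositive, and

$$-\sum_{u\ne v}z(u,v)d(u,v)^2=2\sum_kw_kd(u_k,v_k)^2.$$

Fix a positive integer $n$ and an integer $B\ge\sum_l(c_l+1)$. Let $x_1,x_2,\dots$ list each point of $S$ a large number $m$ of times. To a permutation $\pi$ attach the table

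$$Z(a,u)=\#\{i:x_i=a,\ x_{\pi(i)}=u\}.$$

Initially $Z=mI$. Whenever $Z-R$ has nonnegative entries, one transposition of cost $|R|$ changes $Z$ into $Z-R$.

First subtract $B$ copies of $D(u,v)$ for every two-point subset $\{u,v\}$ of $S$. This makes every off-diagonal entry equal to $B$, at a cost $c_0$ that does not depend on $n$ or $m$. Next perform $n$ rounds. In round $s$, subtract $\lfloor sc_l\rfloor-\lfloor(s-1)c_l\rfloor$ copies of each $R_l$.

At every moment of round $s$, the number of copies of $R_l$ used so far differs from $sc_l$ by at most $c_l+1$. The entries of $R_l$ are $0$ or $\pm1$. Consequently, every off-diagonal entry satisfies

$$Z(u,v)\ge B-sz(u,v)-B=-sz(u,v)\ge0.$$

The diagonal entries remain nonnegative if $m$ is large enough. So all the steps are possible, and (2.2) gives

$$2n\sum_kw_kd(u_k,v_k)^2\le2C\Big(c_0+n\sum_lc_l|R_l|\Big).$$

Letting $n\to\infty$ proves (3.1).

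By Lemma 2.7, there is a linear functional $\ell$ with $|\ell(R)|\le C|R|$ and $\ell(D(u,v))\ge d(u,v)^2$. The bifunction $\varphi(a,u)=\ell(R(a,o;u,o))$ satisfies $\square\varphi(a,b;u,v)=\ell(R(a,b;u,v))$, and is therefore $C$-regular. □

The next two results show that different scales can be treated independently. They are metric counterparts of the construction of smooth norms from smooth bump functions [18]. The mappings in Theorem 3.3(iii) are threshold embeddings in the sense of Ding, Lee, and Peres [19].

**Lemma 3.2.** *If $K$ has a bump system with constants $C,\lambda$, then $\kappa(K)\le2C(5+\log_25\lambda)$.*

*Proof.* Put $\varphi=-2\sum_{r\in2^{\mathbb Z}}\Theta_r$. The series converges by Definition 2.5(a), and $\varphi$ vanishes on the diagonal. For $u\ne v$, the scale $r\in(d(u,v)/2,d(u,v)]$ alone gives $\square\varphi(u,v;u,v)\ge d(u,v)^2$.

Fix $a,b,u,v$. Let $h$ be the larger and $k$ the smaller of $d(a,b)$ and $d(u,v)$. By (b), $|\square\Theta_r(a,b;u,v)|\le2Crk$. So the scales $r\le h$ contribute at most $4Chk$ to $\sum_r|\square\Theta_r|$.

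Now let $r>h$, and put $L=d(a,u)+2h$. The four distances between $\{a,b\}$ and $\{u,v\}$ lie in $[L-4h,L]$. If $\square\Theta_r\ne0$, then (a) gives $L-4h<r$ and $L>r/\lambda$. Hence $L/5<r<\lambda L$. There are at most $1+\log_25\lambda$ such scales, and by (c) each contributes at most $Chk$. Theorem 3.1 completes the proof. □

**Theorem 3.3.** *For a metric space $K$, the following are equivalent:*

(i) *$\kappa(K)<\infty$;*

(ii) *$K$ has a bump system;*

(iii) *there are $\kappa_0,D\ge1$ such that, for every $r>0$, there exist a metric space $Y_r$ with $\kappa(Y_r)\le\kappa_0$ and a $D$-Lipschitz mapping $f_r:K\to Y_r$ satisfying*

$$d(u,v)\ge r\ \Longrightarrow\ d(f_ru,f_rv)\ge r.$$

*Proof.* The identity mapping gives (i)⇒(iii), and Lemma 3.2 gives (ii)⇒(i). Assume (iii) and fix $r$. Let $\varphi$ be $\kappa_0$-regular on $Y_r$, and put

$$C_0=\kappa_0D^2,\qquad \psi(u,v)=\square\varphi(f_ru,f_rv;f_ru,f_rv).$$

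Then $\psi$ is symmetric, $0\le\psi\le C_0d^2$, and $\psi(u,v)\ge r^2$ when $d(u,v)\ge r$. Also,

$$|\square\psi(a,b;u,v)|\le2C_0\,d(a,b)\,d(u,v).$$

From the identity $\psi(a,u)-\psi(a,v)=\square\psi(a,u;u,v)-\psi(u,v)$, we obtain

$$|\psi(a,u)-\psi(a,v)|\le7C_0r\,d(u,v)\quad\text{if } d(a,u)\le3r,\ d(u,v)\le r.\tag{3.2}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put $\Theta_r=r^2\chi(\psi/r^2)$. Condition (a) of Definition 2.5 holds with $\lambda=\sqrt{2C_0}$.

For (b), the case $d(u,v)\ge r$ follows from $0\le\Theta_r\le r^2$. If $d(u,v)<r$ and $\Theta_r(a,u)\ne\Theta_r(a,v)$, then $d(a,u)\le2r$ and (3.2) applies.

For (c), we may assume that one of the four distances between $\{a,b\}$ and $\{u,v\}$ is less than $r$. Then all four are at most $3r$. Put

$$\gamma(a)=\int_0^1\chi'\Big(\frac{s\psi(a,u)+(1-s)\psi(a,v)}{r^2}\Big)\,ds.$$

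We have

$$\square\Theta_r(a,b;u,v)=\gamma(a)\,\square\psi(a,b;u,v)+(\gamma(a)-\gamma(b))(\psi(b,u)-\psi(b,v)).$$

By (3.2) and symmetry, $|\gamma(a)-\gamma(b)|\le7C_0\|\chi''\|_\infty d(a,b)/r$. Thus (c) holds with the constant $2C_0\|\chi'\|_\infty+49C_0^2\|\chi''\|_\infty$. All the constants are independent of $r$. □

We say that $K$ is *$\sigma$-separating*, $\sigma\ge1$, if the following holds for every $r>0$. Every finite subset of $K$ has a random partition into sets of diameter at most $r$ that separates any two of its points $u,v$ with probability at most $\sigma d(u,v)/r$.

**Theorem 3.4.**

(i) *A geodesic space $K$ has $\kappa(K)=1$ if and only if it is* CAT(0).

(ii) *Let $H$ be a Hilbert space, and let $Q:H\to K$ be a surjection satisfying $d(Qx,b)=\inf\{\|x-y\|:Qy=b\}$ for all $x\in H$ and $b\in K$. Then $\kappa(K)\le4$.*

(iii) *If $K$ is $\sigma$-separating, then $\kappa(K)\le600\sigma$.*

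*Proof.* (i) A symmetric $1$-regular bifunction satisfies $\square\varphi(u,v;u,v)=d(u,v)^2$. It therefore differs from $-d^2/2$ by a sum of functions of one variable. So $\kappa(K)=1$ if and only if, for all $a,b,u,v$,

$$d(a,v)^2+d(b,u)^2-d(a,u)^2-d(b,v)^2\le2\,d(a,b)\,d(u,v).$$

Berg and Nikolaev [20] proved that this inequality characterizes CAT(0) spaces among geodesic spaces.

(ii) We use the regularization of Lasry and Lions [21]. For $w=(x,y)\in H\oplus H$, put $F(w)=d(Qx,Qy)^2$. Let $Z=\{(x,y):Qx=Qy\}$. We claim that

$$F(w)=2\operatorname{dist}(w,Z)^2.\tag{3.3}$$

The inequality "$\le$" follows because $Q$ is $1$-Lipschitz. For the converse, choose $y''$ in the fiber of $y$ almost nearest to $x$, and put $x'=(x+y'')/2$. Then choose $y'$ in the fiber of $x'$ almost nearest to $y$. The pair $(x',y')$ lies in $Z$. Both $\|x-x'\|$ and $\|y-y'\|$ are at most $d(Qx,Qy)/2$, up to an arbitrarily small error. This proves (3.3), which shows that $F-2\|\cdot\|^2$ is concave.

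Define

$$\Psi(w)=\sup_{w'}\big(F(w')-4\|w-w'\|^2\big)=\sup_{a,b\in K}\big(d(a,b)^2-4d(Qx,a)^2-4d(Qy,b)^2\big).$$

The second expression shows that $\Psi$ is a symmetric function of $(Qx,Qy)$. By (3.3), $F\le\Psi\le2F$. The function $\Psi+4\|\cdot\|^2$ is convex, being a supremum of affine functions. Moreover,

$$\Psi(w)-4\|w\|^2=\sup_{w'}\big(F(w')-2\|w'\|^2-2\|w'-2w\|^2\big)$$

is concave, since the expression inside the supremum is jointly concave. Hence $|\Delta_\xi^*\Psi|\le8\|\xi\|^2$ for all $\xi$. By (2.3),

$$|\Delta_{(h,0)}\Delta_{(0,k)}\Psi|\le4(\|h\|^2+\|k\|^2).$$

For nonzero $h$ and $k$, divide $h$ into $n_1$ equal parts and $k$ into $n_2$ equal parts, and let $n_1/n_2\to\|h\|/\|k\|$. The bound improves to $8\|h\|\|k\|$. Given $a,b,u,v\in K$, choose preimages that almost realize $d(a,b)$ and $d(u,v)$. It follows that $-\Psi/2$ defines a $4$-regular bifunction on $K$.

(iii) By Theorem 3.1, we may assume that $K$ is finite. Take the random partition with diameter bound $r/4$. Choose a point in each part, and let $c(v)$ be the point chosen in the part containing $v$. Let $\chi$ equal $0$ on $[0,1/2]$ and $1$ on $[3/4,\infty)$, and be affine in between. Put

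$$\Theta_r(u,v)=r^2\,\mathbb E\,\chi\big(d(u,c(v))/r\big).$$

Condition (a) of Definition 2.5 holds with $\lambda=4$. The function $\Theta_r$ is $4r$-Lipschitz in $u$ and $4\sigma r$-Lipschitz in $v$. Finally,

$$|\square\Theta_r(a,b;u,v)|\le\mathbb P\big(c(u)\ne c(v)\big)\cdot8r\,d(a,b)\le32\sigma\,d(a,b)\,d(u,v).$$

Apply Lemma 3.2 with $C=32\sigma$. □

*Remark 3.5.* Part (ii) covers all flat tori. It also covers the Wasserstein spaces $\mathcal P_2(\mathbb R^n)$, where $Q$ sends an element of $L_2([0,1];\mathbb R^n)$ to its law [22]. The bound $4$ does not depend on the dimension.

Part (iii) covers doubling spaces [23] and planar graph metrics [24]. In particular, the Heisenberg group with its Carnot–Carathéodory metric carries a monotone pair. Its host cannot be reflexive: the mapping $g=\eta(\cdot,o)$ is always a bi-Lipschitz embedding, and this group has no such embedding into a reflexive space [25].

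## 4. Analysis in Banach Spaces

### 4.1. An Auxiliary Inequality

A *decision tree* on $\{-1,1\}^m$ reads distinct coordinates $\tau_1,\dots,\tau_n$ of a point $x$, with each $\tau_t$ determined by the values read before it. Let $I(x)$ be the set of coordinates read. For uniformly distributed $x$, put $q_i=\mathbb P(i\in I(x))$. Let $\tilde x$ be obtained from $x$ by replacing the coordinates in $I(x)$ with independent uniform signs. Let $x^i$ be $x$ with coordinate $i$ reversed.

We say that $K$ has *adaptive type $p$* with constant $C$ if, for every decision tree and every $f:\{-1,1\}^m\to K$,

$$\mathbb E\,d\big(f(x),f(\tilde x)\big)^p\le C\sum_{i=1}^m\mathbb E\Big[\big(\mathbf 1_{\{i\in I(x)\}}+q_i\big)\,d\big(f(x),f(x^i)\big)^p\Big].\tag{4.1}$$

For a tree that reads every coordinate, this is the Poincaré form of Enflo's inequality considered in [12]. The replacement of coordinates along the tree in the next proof follows an idea of O'Donnell, Saks, Schramm, and Servedio [26].

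**Theorem 4.1.** *Let $K$ be a metric space and $1<p\le2$. If $\kappa(K_p)<\infty$, then $K$ has adaptive type $p$ with constant $\kappa(K_p)/4$.*

*Proof.* Let $\varphi$ be a symmetric $\kappa$-regular bifunction on $K_p$, where $\kappa=\kappa(K_p)$. Put

$$\Phi(x,z)=\varphi(f(x),f(z)),\qquad D_i(x)=d\big(f(x),f(x^i)\big)^{p/2}.$$

Let $y$ be an independent copy of $x$. Let $z_t$ agree with $y$ at $\tau_1,\dots,\tau_t$ and with $x$ elsewhere. Thus $z_0=x$ and $z_n=\tilde x$. Conditionally on the first $t$ values read from $x$, the point $z_t$ is uniform. Hence $z_t$ is uniform and, for $t<n$, independent of $\tau_{t+1}$.

Since $x$ and $z_n$ have the same distribution, symmetry and (2.1) give

$$\mathbb E\big[\Phi(x,z_0)-\Phi(x,z_n)\big]\ge\tfrac12\,\mathbb E\,d\big(f(x),f(\tilde x)\big)^p.\tag{4.2}$$

The event $\{\tau_t=i\}$ does not depend on $x_i$. Condition on this event and on all coordinates of $x$ and $y$ other than the $i$th. Then $(x_i,y_i)$ is uniform on $\{-1,1\}^2$, and the other coordinates of $z_{t-1}$ and $z_t$ are fixed and equal.

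Write $\Gamma(\epsilon,\epsilon')$ for the value of $\Phi(x,z_t)$ when $(x_i,y_i)=(\epsilon,\epsilon')$. Then $\Phi(x,z_{t-1})=\Gamma(x_i,x_i)$. The conditional expectation of $\Phi(x,z_{t-1})-\Phi(x,z_t)$ is therefore

$$\tfrac14\big[\Gamma(1,1)+\Gamma(-1,-1)-\Gamma(1,-1)-\Gamma(-1,1)\big]\le\tfrac\kappa4D_i(x)D_i(z_{t-1}).$$

Summing over $t$ and using (4.2), we obtain

$$\mathbb E\,d\big(f(x),f(\tilde x)\big)^p\le\frac\kappa4\sum_{t=1}^n\mathbb E\big[D_{\tau_t}(x)^2+D_{\tau_t}(z_{t-1})^2\big].$$

The first terms sum to $\sum_i\mathbb E[\mathbf 1_{\{i\in I(x)\}}D_i(x)^2]$. By independence, the second terms sum to $\sum_iq_i\,\mathbb ED_i(x)^2$. □

### 4.2. Characterization Theorems

**Theorem 4.2.** *Let $X$ be a nonzero Banach space and $1<p\le2$. The following are equivalent:*

(i) *$X$ is $p$-smoothable;*

(ii) *$X_p$ carries a monotone pair;*

(iii) *$X_p$ satisfies the exchange inequality with some constant;*

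(iv) *$X$ has adaptive type $p$.*

*Moreover,*

$$2^{1-p}\,T_p(X)^p\le\kappa(X_p)\le2^p\,T_p(X)^p.\tag{4.3}$$

*Proof.* Theorem 3.1 gives (ii)⇔(iii), and Theorem 4.1 gives (ii)⇒(iv).

(iv)⇒(i). Suppose that (4.1) holds with constant $C$, and let $M=\sum_{t=1}^n\varepsilon_tv_t$ be a dyadic martingale. Take one coordinate for each sign string $\tau$ of length less than $n$. If $\tau$ has length $t-1$, put $v_\tau=v_t(\tau)$.

Consider the tree that starts at the empty string and, after reading coordinate $\tau$, moves to the string $(\tau,x_\tau)$. The values it reads are independent uniform signs. Define

$$f(x)=\sum_\tau x_\tau v_\tau,$$

where the sum is over all strings. Then

$$\mathbb E\big[f(x)-f(\tilde x)\mid x\big]=\sum_{\tau\in I(x)}x_\tau v_\tau,$$

and this sum has the distribution of $M$. Also, $\|f(x)-f(x^\tau)\|=2\|v_\tau\|$. Jensen's inequality and (4.1) yield

$$\mathbb E\|M\|^p\le2^{p+1}C\sum_\tau q_\tau\|v_\tau\|^p=2^{p+1}C\sum_t\mathbb E\|v_t\|^p.$$

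Lemma 2.6 gives (i). Taking $C=\kappa(X_p)/4$ gives the first inequality in (4.3).

(i)⇒(ii). Put $B=2^{p-1}T_p(X)^p$. As in Pisier's renorming argument [14], define

$$\Psi(z)=\sup_M\Big(\mathbb E\|z+M\|^p-B\sum_t\mathbb E\|v_t\|^p\Big),$$

with the supremum over all dyadic martingales. This function is convex and even, and

$$\|z\|^p\le\Psi(z)\le2^{p-1}\|z\|^p.$$

Given martingales for $z+h$ and $z-h$, join them after a first step $\pm h$. This shows that $0\le\Delta_h^*\Psi(z)\le2B\|h\|^p$. By (2.3),

$$|\Delta_h\Delta_k\Psi(z)|\le2B\max\{\|h\|,\|k\|\}^p.\tag{4.4}$$

Suppose that $0<\|k\|\le\|h\|$, and put $\theta=\|k\|/\|h\|$ and $k'=k/\theta$. Convexity gives

$$\Delta_k\Psi(z+h)\le\theta\Delta_{k'}\Psi(z+h),\qquad \Delta_k\Psi(z)\ge\theta\Delta_{k'}\Psi(z-k').$$

Therefore, by (4.4),

$$\Delta_h\Delta_k\Psi(z)\le\theta\big[\Delta_h\Delta_{k'}\Psi(z)+\Delta_{k'}\Delta_{k'}\Psi(z-k')\big]\le4B\theta\|h\|^p\le4B(\|h\|\|k\|)^{p/2}.$$

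Replacing $(z,h)$ by $(z+h,-h)$ gives the same bound for the negative of the left side. The case $\|h\|\le\|k\|$ is symmetric.

It follows that $\varphi(u,v)=-\frac12\Psi(u-v)$ is $2B$-regular on $X_p$. This proves (ii) and the second inequality in (4.3). □

Together with Theorem 3.3, this shows that smoothness is inherited through Hölder mappings that merely keep distant points apart.

**Corollary 4.3.** *Let $1<q\le2$ and $1/q<s\le1$, and let $Y$ be a metric space with $\kappa(Y_q)<\infty$. Suppose that a nonzero Banach space $X$ admits a mapping $f:X\to Y$ such that*

$$d(fu,fv)\le D\|u-v\|^s\ \text{ for all }u,v,\qquad d(fu,fv)\ge1\ \text{ if }\|u-v\|\ge1.$$

*Then $X$ is $sq$-smoothable, and hence superreflexive.*

*Proof.* Put $p=sq$. Given $r>0$, consider the mapping $u\mapsto f(r^{-2/p}u)$ from $X_p$ into $Y$ with the metric $r\,d^{q/2}$. It is $D^{q/2}$-Lipschitz, and it satisfies the separation condition of Theorem 3.3(iii). Thus $\kappa(X_p)<\infty$, and Theorem 4.2 applies. □

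The corollary applies when $Y$ is a $q$-smoothable Banach space. With $q=2$, it applies to CAT(0) spaces and to the other spaces in Remark 3.5. The strict inequality $s>1/q$ is needed, since $L_1$ with the square root of its metric embeds isometrically into Hilbert space.

We now return to convex domains, which are the setting of [4].

**Theorem 4.4.** *Let $K$ be a convex subset, with at least two points, of a Banach space. Let $X$ be the closed linear span of $K-K$.*

(i) *We have $\kappa(K)=\kappa(X)$. Thus $K$ carries a monotone pair if and only if $X$ is $2$-smoothable.*

(ii) *If $K$ carries a monotone pair whose host has the Radon–Nikodým property, then $X$ has a Hilbert norm $|\cdot|$ with $\beta\|h\|^2\le|h|^2\le\alpha\delta\|h\|^2$.*

(iii) *Suppose that a translate of $K$ has nonempty interior in $X$. Suppose also that $K$ carries a monotone pair, with any host, for which $v\mapsto\langle Gu,\eta(u,v)\rangle$ is concave for every $u$. Then $X$ is isomorphic to a Hilbert space.*

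*Proof.* Let $X_0$ be the linear span of $K-K$. Every finite-dimensional subspace $V\subset X_0$ lies in the direction space of a polytope contained in $K$. Hence $K$ contains a translate of a nonempty open subset $U$ of $V$.

(i) Every finite subset of $X_0$ has a translated and rescaled copy in $K$. Inequality (2.2) is invariant under these operations and passes to limits. So $K$ and $X$ have the same best constant, and Theorems 3.1 and 4.2 apply.

(ii) Regard $G$ and $g=\eta(\cdot,o)$ as mappings on $U$. Let $E_0$ be the closed span of $g(U)$, which is separable. By Lemma 2.8, there is a point $u\in U$ at which $g$ is differentiable, together with all the functions $\langle G(\cdot),y\rangle$ for $y$ in a countable dense subset of $E_0$. Since $G$ is Lipschitz, the limit

$$b(h,y)=\lim_{t\to0}t^{-1}\langle G(u+th)-Gu,y\rangle$$

exists for all $h\in V$ and $y\in E_0$. It is bilinear and bounded by $\alpha\|h\|\|y\|$. The difference quotients of $g$ converge in norm, so

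$$b(h,g'(u)h)=\lim_{t\to0}t^{-2}\langle G(u+th)-Gu,\ g(u+th)-g(u)\rangle.$$

This is a quadratic form on $V$ that lies between $\beta\|h\|^2$ and $\alpha\delta\|h\|^2$.

Take a pointwise limit of these forms along an ultrafilter refining the inclusion order on the subspaces $V$. The limit is a quadratic form on $X_0$ with the same bounds, and it extends to $X$.

(iii) We may assume that $K\subset X$ contains the ball of radius $3\rho$ about $0$. For $\|u\|\le2\rho$, let $Su\in X^*$ be a subgradient at $u$ of the convex Lipschitz function $v\mapsto\langle Gu,g(v)\rangle$. Then $\|Su\|\le\Lambda$ for some constant $\Lambda$. Adding two subgradient inequalities gives

$$\langle Su-Sv,u-v\rangle\ge\beta\|u-v\|^2.$$

Put $\chi(u)=\min\{1,(2-\|u\|/\rho)_+\}$, and extend $\tilde S=\chi S$ by zero. If $\chi(u)\le\chi(v)$, then

$$\tilde Su-\tilde Sv=\chi(u)(Su-Sv)+(\chi(u)-\chi(v))Sv,$$

where terms with a zero coefficient are omitted. Thus $\langle\tilde Su-\tilde Sv,u-v\rangle$ is always at least $-(\Lambda/\rho)\|u-v\|^2$. It is at least $\beta\|u-v\|^2$ when $\|u\|,\|v\|\le\rho$.

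Choose $\theta>0$ with $\beta(1-2\theta)-2\theta\Lambda/\rho=\beta/2$. Given $x_1,\dots,x_n\in X$, not all zero, rescale them so that $W=\sum_i\varepsilon_ix_i$ satisfies $\mathbb E\|W\|=\theta\rho$. Put $W^i=W-2\varepsilon_ix_i$. With probability at least $1-2\theta$, both $W$ and $W^i$ have norm at most $\rho$. Consequently,

$$\mathbb E\langle\tilde SW,\varepsilon_ix_i\rangle=\tfrac14\,\mathbb E\langle\tilde SW-\tilde SW^i,W-W^i\rangle\ge\tfrac\beta2\|x_i\|^2.$$

Summing over $i$ gives $\sum_i\|x_i\|^2\le2\Lambda\theta\rho/\beta$. By homogeneity, $X$ has cotype $2$. It has type $2$ by (i) and Lemma 2.6. Lemma 2.9 completes the proof. □

*Remark 4.5.* (i) By Remark 2.2 and Theorem 4.4(ii), the hypotheses of [4, Theorem 3.1] force the closed span of $K-K$ to be isomorphic to a Hilbert space. With a nonreflexive host, monotone pairs also exist on other spaces, such as $L_p$ for $2<p<\infty$. By Theorem 4.4(iii), pairs on those spaces cannot satisfy the concavity condition of [4, Assumption 2.9(b)].

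(ii) The largest value of $\kappa$ on $N$-point metric spaces has order $\log N$. The upper bound follows from Theorem 3.4(iii), since these spaces are $O(\log N)$-separating [27]. For the lower bound, apply Theorem 4.1 with $p=2$ to the identity of the Hamming cube $\{-1,1\}^n$ and a tree that reads every coordinate. This gives $\kappa\ge n/2$.

(iii) Adaptivity cannot be removed from (4.1). The nonreflexive space of type $2$ constructed by James [28] satisfies Enflo's inequality with exponent $2$, by [12]. By Theorem 4.2, it has adaptive type $p$ for no $p\in(1,2]$. Our results do not decide whether Markov type $p$ implies $p$-smoothability.
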